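# Predicting the Throughput of Lock-Free Retry Loops on One Access Point: A Complexity Threshold at Three Threads

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how hard it is to predict the throughput of a lock-free program in the conflict-based model of Atalar, Renaud-Goud and Tsigas. Identical threads repeat a sequence of parallel sections and CAS retry loops. The sizes are constant in time but may differ from loop to loop, and all loops use one access point.

For every fixed number $P\ge3$ of threads and every $\varepsilon\in(0,1)$, we prove that distinguishing a speedup of at least $P-\varepsilon$ from a speedup of at most $1+\varepsilon$ is PSPACE-complete. The number of loops can be bounded by a constant, with the sizes given in binary. The gap holds for all initialization times, even if an adversary stalls every Read and CAS by up to one time unit. When the numbers of threads and loops are part of the input, the result holds with unary sizes.

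For two threads without stalls, we give a polynomial-time algorithm that computes every attainable throughput exactly.

## I. Introduction

A performance model for lock-free code should take the sizes of the parallel sections and retry loops, and tell whether the program scales. Atalar, Renaud-Goud and Tsigas [ART15] built such a model for sequences of fixed-size retry loops. Without hardware conflicts, they showed that threads joining a single loop at well-spaced times settle into a short cycle, whose throughput has closed-form bounds. They also reduced several loops to the longest one, provided that each loop has its own variable.

Many programs visit the same variable several times per iteration. Push and Pop on a Treiber stack share the top pointer, and Increment and Decrement share the counter. Richer access patterns and operations of varying size are the first directions left open in [ART15].

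The goal of this paper is to find out how far efficient prediction extends in that direction. We keep identical threads, constant sizes and a single shared word, and we let several loops use that word. We obtain three results.

- **Two threads can be predicted exactly.** Without stalls, all attainable throughputs can be listed in polynomial time.
- **Three threads cannot be predicted, unless PTIME = PSPACE.** With sizes in binary, it is PSPACE-complete to tell almost perfect scaling from almost none. Elementary bounds locate the stall-free throughput within a factor $P+1$, and achieving any fixed factor below $P$ is PSPACE-hard.
- **With many threads, large numbers are not needed.** The hardness persists with polynomially bounded sizes. Unconditionally, such programs can alternate between exponentially long fast and slow regimes.

The last two results hold for every execution in which each access is stalled by at most one time unit. They therefore depend neither on the initialization times nor on how hardware conflicts are resolved within that bound.

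The reason is that logical conflicts can compute. A failed CAS delays a thread by a known amount, and it occurs only when the offset between two threads lies in a certain window. The offsets can thus serve as registers. The difficulty is that the threads are anonymous, start anywhere, and never branch on the data they read. Synchronization, control flow and error correction must all be built from failed retries.

Section II reviews earlier work, and Section III states the problem and the results. Section IV treats two threads. Section V shows how retry loops compute, and Section VI derives the hardness results.

## II. Related Work

The closest work is [ART15], whose Section V-C handles several loops on independent variables. Its sequel [ART16] gives an average-based estimate for random sizes and a Markov chain for exponential parallel work. Aksenov *et al.* [AAK19] predict throughput for coarse-grained locks.

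Alistarh *et al.* [ACS16] bound the latency of retry loops under a stochastic scheduler. Bender *et al.* [BBF+26] build primitives of logarithmic latency in a stochastic model with write contention. These works analyze particular algorithms and workloads. We know of no earlier complexity classification of throughput prediction for retry loops.

Gamarnik and Katz [GK09] prove that stability of multiclass queueing networks under priority policies is undecidable. Reachability in timed automata is PSPACE-complete with three clocks [CY92], and even with two [FJ15]. Storing counters in clock values is a standard idea in that area [AHV93], and we borrow it. Timed automata come with control states, guards, resets and a chosen initial state, none of which our threads have. We also use Minsky's encoding of a tape by counters [Min67], and our construction is self-stabilizing in the sense of Dijkstra [Dij74].

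The two-thread algorithm rests on the orbit counting algorithm of Agol, Hass and Thurston [AHT06]. Eppstein [Epp21] used computational topology in a similar spirit to iterate integer interval exchanges. Our maps need not be injective.

## III. Problem Statement

### A. Running Program and Platform

A *program* is a list of integer pairs $(p_1,c_1),\dots,(p_S,c_S)$ with $p_s\ge0$ and $c_s\ge1$. Each of the threads $\mathcal T_0,\dots,\mathcal T_{P-1}$ runs the following procedure.

```
Initialization()                       // arbitrary finite duration
forever:
    for s = 1 to S:
        Parallel_Work(s)               // size p_s
        repeat                         // one retry has size c_s
            current <- Read(AP)
            new     <- Critical_Work(s, current)
        until CAS(AP, current, new)
```

As in [ART15], a retry begins with its Read and ends with its CAS. It succeeds if and only if no successful CAS occurs between these two events.

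In an *exact* execution, all durations are as listed, and simultaneous events are ordered by thread number. In a *perturbed* execution, every Read and every CAS may be preceded by an arbitrary stall in $[0,1]$, and simultaneous events are ordered arbitrarily. Exact executions are a special case. Perturbed executions cover any model of hardware conflicts in which an access waits at most one time unit.

A *pass* is one iteration of the outer loop. The throughput $T$ is the long-run number of passes completed by all threads per unit of time. Let
$$L=\sum_s(p_s+c_s),\qquad C=\sum_s c_s .$$
A lone thread without stalls has throughput $1/L$, so we call $LT$ the *speedup*. Lower bounds refer to the lower limit and upper bounds to the upper limit.

### B. Immediate Bounds

**Lemma 1.** *Every exact execution satisfies $1/(L+C)\le T\le\min(P/L,\,1/C)$. The ratio of these bounds is at most $P+1$.*

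*Proof.* The upper bound is as in [ART15]: a pass takes at least $L$, and successful retries do not overlap.

Once all threads have started, consider a success in loop $s$. At the preceding success, the thread concerned was in parallel section $s$ or in a retry of loop $s$ that is bound to fail. The two successes are therefore at most $p_s+2c_s$ apart. Summing gives the lower bound. Finally, $(L+C)\min(P/L,1/C)\le P+1$. ∎

### C. Main Results

For $\varepsilon\in(0,1)$, the *scaling problem* is the following. We are given a program for $P$ threads, and must decide which of two promised cases holds:

- every perturbed execution has speedup at least $P-\varepsilon$;
- every perturbed execution has speedup at most $1+\varepsilon$.

**Theorem 1.** *For every $P\ge3$ and $\varepsilon\in(0,1)$, there is a constant $S$ such that the scaling problem is PSPACE-complete for programs with at most $S$ loops and sizes in binary.*

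**Theorem 2.** *For every $\varepsilon\in(0,1)$, if $P\ge3$ and the number of loops are part of the input, then the scaling problem is PSPACE-complete even with all numbers in unary.*

**Theorem 3.** *For $P=2$, the exact executions of a program with $S$ loops have at most $4S^2$ distinct throughputs over all real initialization times. These values, and the throughput for given rational initialization times, can be computed in time polynomial in the binary input length.*

## IV. Execution with Two Threads

### A. Cycles of a Piecewise Translation

We use the following result.

**Orbit counting** [AHT06, Theorem 12]. *Given $k$ isometries between subintervals of $\{1,\dots,N\}$, join each point to its images. The number of connected components of this graph can be computed in time polynomial in $k\log N$.*

**Lemma 2.** *Let $F$ map $\{1,\dots,N\}$ to itself and be a translation on each of $k$ intervals, called pieces, that partition this set. Let $I$ be an interval. In polynomial time, one can find points on at most $k$ cycles reached from $I$, such that every cycle reached from $I$ visits the same sequence of pieces as one of them.*

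*For nonnegative integer weights that are constant on pieces, the total weight of each of these cycles is also computable in polynomial time.*

*Proof.* Consider the multigraph with an edge from each $x$ to $F(x)$. Every component contains exactly one cycle. Orbit counting provides three procedures.

1. A point $x$ lies on a cycle if and only if deleting its outgoing edge leaves the number of components unchanged.
2. To test whether some component meets two given intervals, first join consecutive points within each interval. The answer is yes if and only if one more edge between the intervals leaves the count unchanged.
3. Let $x$ lie on a cycle and let $q$ be a prime. Take $q$ copies of the vertex set. For $y\ne x$, join $(y,j)$ to $(F(y),\,j+\mathrm{weight}(y)\bmod q)$. Without the edge out of $x$, the original component is a tree. Hence $(F(x),0)$ is connected to $(x,j)$ for exactly one $j$, and $j+\mathrm{weight}(x)$ is the weight of the cycle modulo $q$. Polynomially many small primes determine this weight by the Chinese remainder theorem.

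For each left endpoint $e$ of a piece, find by binary search the least $e'\ge e$ whose component meets $I$. Keep $e'$ if it exists and lies on a cycle.

Now let $\Gamma$ be any cycle reached from $I$. Let $d$ be the least distance from a point of $\Gamma$ to the left endpoint of its piece, attained at $e+d$. The translates $\Gamma,\Gamma-1,\dots,\Gamma-d$ are cycles through the same pieces, and together they contain $e,\dots,e+d$. Since $e\le e'\le e+d$, the point $e'$ is kept and lies on one of them. ∎

### B. Throughput Computation

*Proof of Theorem 3.* After a success, let $t_0,t_1$ be the times of the next Reads of the two threads. Let $a,b$ be the loops of these Reads, and put $z=t_1-t_0$. Loop indices are cyclic. There are two cases.

- If $z\ge c_a-c_b$, then $\mathcal T_0$ succeeds next. The time $t_0$ grows by $c_a+p_{a+1}$, and $a$ advances. The time $t_1$ grows by $c_b$ if $z<c_a$, and is unchanged otherwise.
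- If $z<c_a-c_b$, then $\mathcal T_1$ succeeds next. The time $t_1$ grows by $c_b+p_{b+1}$, and $b$ advances. The time $t_0$ grows by $c_a$ if $z\ge-c_b$, and is unchanged otherwise.

The condition $|z|\le L$ is preserved, since both new Reads then occur within $L$ after the success.

The initial state is $(a,b,z)=(1,1,z)$. If $|z|>L$, the earlier thread makes a pass alone and $|z|$ decreases by $L$. We may thus assume $|z|\le L$. All thresholds and increments are integers, so a nonintegral $z$ can be replaced by $\lfloor z\rfloor+\frac12$.

We obtain a map on $S^2(4L+1)$ states that is a translation on at most $4S^2$ pieces. The increase of $t_0$ and the number of completed passes are constant on each piece. The throughput is the second quantity divided by the first, each summed over the cycle reached. Apply Lemma 2, with $I$ consisting either of all initial states or of the given one. ∎

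## V. Computing with Logical Conflicts

### A. Setting

From now on, $P\ge3$ and executions are perturbed. By decreasing $\varepsilon$, we assume that $1/\varepsilon$ is an integer. The *spread* of a vector is its largest coordinate minus its smallest.

**Definition 1.** A *rule* of size $n\ge P$ and modulus $M$ is a rooted acyclic graph with at most $n$ nodes. Each inner node carries a test "$x_i-x_j>a$", with $i\ne j$, and has one outgoing edge per answer. Each edge carries a vector of $\mathbb Z^P$. Each sink is labelled *fast* or *slow*. All thresholds and vector entries are integers of absolute value at most $nM$.

**Definition 2.** An *$\eta$-run* on $x\in\mathbb R^P$ follows a path from the root to a sink, adding the edge vectors to $x$ along the way. A test is answered correctly for the current vector unless $|x_i-x_j-a|\le\eta$, in which case either answer is allowed. The final vector is the *output*.

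**Theorem 4.** *Given $P,n,\varepsilon$, there is an integer $\eta$, polynomially bounded in $n$ and $1/\varepsilon$, with the following property. From any rule of size $n$ whose modulus $M\ge100\eta$ is a multiple of $4$, one can construct in polynomial time a program with at most $\eta$ loops and $L\le M\cdot\mathrm{poly}(n,1/\varepsilon)$.*

*After a finite prefix, every execution of this program splits into rounds in which each thread makes one pass. Each round has a numbering of the threads, an input vector of spread at most $2P^2M$, and an $\eta$-run on this input, such that:*

1. *The round lasts at most $PL/(P-\varepsilon)$ if the run ends in a fast sink, and at least $PL/(1+\varepsilon)$ if it ends in a slow sink.*
2. *There is a real $\kappa$ such that, for every thread, its input coordinate in the next round minus its output coordinate in this round lies in $\kappa+[0,2\eta]+M\mathbb Z$.*

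In other words, the execution iterates the rule on $P$ unlabelled points of a circle of length $M$, up to a rotation and a small error. The rest of this section proves the theorem.

#### 1) The program

We use the following scales, each a multiple of the previous one:
$$U=4n^2M,\quad \delta=10PU,\quad R=10n\delta,\quad E=100R,\quad H=100P^2E,$$
$$G=4H,\quad D=4PG,\quad \Lambda=30nP^2D,\quad B=4P\Lambda/\varepsilon .$$
Put $N=B/(2\delta)$.

A *pulse* is a loop of size 1. The *position* of a point of the program is the total size of what precedes it, counting pulses as zero. The program has four parts. Unspecified stretches are parallel work.

1. The **gate** is a loop of size $G$, with $p_1=0$. It is followed by a parallel section of size $3PG$.
2. The **spacer** is a loop of size $M$, followed by a *burst* of length $D$ with a pulse after every $M/4$.
3. The **computing part** is a nonempty sequence of at most $4nP$ *blocks*, chosen in Lemma 7.
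4. The **payload** is a loop of size $\delta$, followed by pulses at positions $2m\delta+3U$ and $(2m+1)\delta-3U$ for $0\le m<N$, measured from the end of that loop. The last pulse ends the pass.

A block has length $4PD$ and integer parameters $(k,a,c)$, with $0<|k|<P$, $|a|\le H/50$ and $2\le c\le H/50$. Measured from its start, it contains:

- a pulse, called a *tick*, at each of the positions $H,2H,\dots,4PD$;
- a loop of size $c$, called the *probe*, starting at $\tau=2PD+H/2$;
- a pulse, called the *signal*, at $\tau+kD+a+c$.

The first $PD$ units of a block contain no loops other than ticks.

Parts 2–4 form the *body*. Every loop and parallel section of the body has size at most $H$, and crossing the body takes at least $2D$.

The number $S$ of loops is at most
$$S_0=3+4D/M+4nP(4PD/H+2)+2N .$$
This bound is polynomial in $n$ and $1/\varepsilon$, and it does not depend on $M$. We set $\eta=6PS_0$.

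### B. Synchronization

**Lemma 3.** *Suppose that a thread is in a loop of size at most $h$, or in a parallel section of size at most $h$ followed by such a loop. Then some CAS succeeds within the next $2h+3$ units.*

*Proof.* Within $h+2$ units, the thread succeeds or performs a new Read. The corresponding CAS comes at most $h+1$ later, and it succeeds unless another CAS has succeeded. ∎

Since $G>2H+3$, *a gate retry fails whenever the body is occupied at its Read*. Call *rendezvous* a moment at which the body becomes empty and all threads are in the gate loop.

**Lemma 4.** *Every execution has infinitely many rendezvous. Between two consecutive ones, each thread makes one pass, and all threads pass the gate within the first $3PG$ units.*

*Proof.* Successes never stop, so some thread enters the body at a time $t$ after all initializations. Until the body is next empty, every new gate retry fails. Only finitely many successes are possible in the meantime, so the body does become empty, at some time $t'\ge t+2D$.

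A gate retry whose Read precedes $t$ ends by $t+G+1$. If it succeeds, its thread enters the body by $t+G+1+3PG<t'$. Hence all threads are in the gate loop at $t'$.

After a rendezvous, nobody enters the body for $3PG$ units. By Lemma 3, all threads pass the gate within $P(2G+3)<3PG$ units. Now apply the preceding argument to the first entry into the body. It gives the next rendezvous, and no thread passes the gate again before it. ∎

A *round* is the interval between consecutive rendezvous.

The *lag* of a thread at a Read or CAS is the time of that event minus its position. Within a pass, the lag never decreases. A failed retry of size $c>1$ adds $c$ to it. Every other increase comes from stalls or from time spent in pulses, and is called *drift*. Starting a new pass adds the same constant for every thread.

A success makes at most one retry of each other thread fail. Thus at most $PS+2$ retries of a thread overlap a round. Each contributes at most 3 to the drift, so
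$$\text{each thread drifts by at most }\eta\text{ per round.}\tag{1}$$

In each round, we number the threads in the order in which they pass the spacer loop.

**Lemma 5.** *The threads enter the computing part with lags $iD+x_i$, where $x$ has spread at most $2P^2M$.*

*Proof.* Let $t_i$ be the time at which $\mathcal T_i$ passes the spacer loop. Its burst ends between $t_i+D$ and $t_i+D+\eta$. Spacer retries pending at $t_i$ fail. So do those whose Read occurs during the burst, by Lemma 3 with $h=M/4$. Thus $t_{i+1}\ge t_i+D$.

All threads reach the spacer within $3PG<D$ of one another. So when the burst of $\mathcal T_i$ ends, $\mathcal T_{i+1}$ is waiting. We show by induction that
$$t_{i+1}\le t_i+D+\eta+(P+1)(M+2)\le t_i+D+2PM .$$
Up to that time, which is less than $t_0+PD$, the earlier threads are within the first $PD$ units of the first block, where they only tick. Each of them ticks at most once in an interval of length $(P+1)(M+2)<H$. After its current retry, $\mathcal T_{i+1}$ therefore fails at most $P-1$ times, which proves the inequality.

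The spread of $x$ is at most $2P(P-1)M+\eta\le2P^2M$. ∎

This vector $x$ is the input of the round.

### C. Running the Rule

Let $w_i$ be $x_i$ plus the total size of the probe retries that $\mathcal T_i$ has failed so far in the round. By (1), its lag lies in $iD+w_i+[0,\eta]$.

**Lemma 6.** *Suppose that the threads enter a block $(k,a,c)$ with values $w_i$ of spread at most $H/50$. Put $\Delta_i=w_i-w_{i-k}$ whenever $0\le i-k<P$.*

1. *The probe of $\mathcal T_i$ fails at most once. It does not fail unless $\Delta_i$ is defined and lies in $[a-\eta,\,a+2c+\eta]$.*
2. *Suppose that $\Delta_i$ is defined and the probe of $\mathcal T_{i-k}$ does not fail. Then the probe of $\mathcal T_i$ fails if $a+\eta<\Delta_i<a+c-\eta$, and does not fail if $\Delta_i\notin[a-\eta,\,a+c+\eta]$.*

*Proof.* We claim that the only success of another thread that can fall inside a probe retry of $\mathcal T_i$ is the signal of $\mathcal T_{i-k}$ in this block.

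Consider the first success that violates this claim for some $i$. Until then, every probe has failed at most once. Choose the origin of time so that $\mathcal T_0$ would enter the block at time 0 without drift. Then:

- the probe retries of $\mathcal T_j$ lie within $H/10$ of $\tau+jD$;
- its signal lies within $H/10$ of $\tau+(j+k)D$;
- its ticks lie within $H/10$ of multiples of $H$.

Every thread enters the block before time $PD$ and leaves it after time $4PD-H/10$. So the violating success belongs to this block. Since $\tau\equiv H/2$ and $D\equiv0$ modulo $H$, the list above shows that it can only be the signal of $\mathcal T_{i-k}$. This contradiction proves the claim, and hence each probe fails at most once.

If $\mathcal T_{i-k}$ has not failed its probe, its signal comes $a+c-\Delta_i$ after the first probe Read of $\mathcal T_i$, and $\Delta_i-a$ before the corresponding CAS. Both quantities are correct up to $\eta$. If it has failed its probe, the signal comes $c$ later. Both statements follow. ∎

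Let $e_i$ denote the unit vectors. Put $\sigma=0$ for a fast sink and $\sigma=(10Ui)_{0\le i<P}$ for a slow sink.

**Lemma 7.** *One can choose at most $4nP$ blocks so that, at the end of the computing part,*
$$w=y+\sigma+(i^2E)_i-n\delta e_1$$
*up to a constant common to all coordinates. Here $y$ is the output of an $\eta$-run on $x$, and $\sigma$ corresponds to its sink.*

*Proof.* We proceed in four steps. Throughout, the spread of $w$ and the parameters $|a|,c$ of the blocks are at most $2P^2E=H/50$, so Lemma 6 applies.

**Telling the threads apart.** For $k=P-1,\dots,1$, use the block $(k,\;E/2-k^2E,\;k^2E)$. Inductively, before this block, $w_m=x_m+m^2E$ for $m>k$, and $w_m=x_m$ otherwise.

For $m<k$, the value $\Delta_m$ is undefined. For $m>k$,
$$\Delta_m-k^2E\ \ge\ 2k(m-k)E-2P^2M\ >\ E/2+\eta .$$
So only $\mathcal T_k$ can fail its probe. It does fail, because $|\Delta_k|<E/2-\eta$.

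After these blocks, $w_i=i^2E+x_i$. We write $w_i=i^2E+z_i$ from now on, and ignore constants common to all coordinates of $z$.

**Delaying one thread.** Suppose that $z$ has spread at most $12R$, that $|a|\le16R$, and that $2\le c\le11R$. The block $(i-j,\;(i^2-j^2)E+a,\;c)$ performs
$$\mathrm{Delay}(i,j,a,c):\quad\text{if }a<z_i-z_j<a+c,\text{ add }c\text{ to }z_i .$$
The outcome is uncertain only within $\eta$ of an endpoint. Indeed, with $k=i-j$,
$$\Delta_m-(i^2-j^2)E=2k(m-i)E+z_m-z_{m-k}.$$
For $m\ne i$, this has absolute value at least $188R$, so $\mathcal T_m$ does not fail. Part 2 of Lemma 6 then applies to $\mathcal T_i$.

**Adding a vector.** Suppose that $z$ and $v\in\mathbb Z^P$ have spread at most $R$, and that $|a|\le R$. We implement
$$\mathrm{Shift}(i,j,a,v):\quad\text{if }z_i-z_j>a,\text{ add }v\text{ to }z$$
with $P$ blocks. First apply $\mathrm{Delay}(i,j,a,10R)$. Then, for each $k\ne i$, apply
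$$\mathrm{Delay}(k,i,-5R-c_k,c_k),\qquad c_k=10R+v_k-v_i\in[9R,11R].$$

If the first Delay did not fire, then $z_k-z_i\ge-R$, and none of the others fires. If it fired, then $z_k-z_i\in[-11R,-9R]$, and all the others fire. In that case $z$ gains $v$ plus the common constant $10R-v_i$. The spread never exceeds $12R$.

So a Shift adds either all of $v$ or nothing. Its decision is correct unless $|z_i-z_j-a|\le\eta$.

**Control flow.** Number the nodes of the rule from $0$, the root, so that numbers increase along edges. Add a terminal node numbered $n$, reached from every sink by an edge carrying $\sigma$.

We represent a run at node $m$ with current vector $x'$ by $z=x'-m\delta e_1$. Before the terminal node, $x'$ has spread at most $2P^2M+2n^2M\le U$. Every representation, including at the terminal node, has spread at most $2n\delta$.

Treat the nodes in increasing order. When the turn of node $m$ comes, the run is at a node numbered at least $m$. The test $z_1-z_0>-m\delta-\delta/2$ then holds exactly when the run is at $m$. Its margin exceeds $\eta$, since $|x'_1-x'_0|\le11U$ and $\delta/2\ge15U$.

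If $m$ is a sink, use one Shift with this test and the vector $\sigma-(n-m)\delta e_1$.

Otherwise, let $m$ test $x_i-x_j>a$. Let its yes-edge lead to $m'$ with vector $v'$, and its no-edge to $m''$ with vector $v''$. Put $u=6n\delta e_i-m\delta e_1$ and apply
$$\begin{aligned}
&\mathrm{Shift}\big(1,0,\;-m\delta-\delta/2,\;\;6n\delta e_i\big),\\
&\mathrm{Shift}\big(i,j,\;a+u_i-u_j,\;\;v'-u-m'\delta e_1\big),\\
&\mathrm{Shift}\big(i,j,\;3n\delta,\;\;v''-u-m''\delta e_1\big).
\end{aligned}$$
The second threshold is at least $5n\delta$. Hence, if the run is not at $m$, nothing fires.

If the run is at $m$, the first Shift gives $z=x'+u$, so that $z_i-z_j\ge5n\delta$. The second Shift performs the test of node $m$ with tolerance $\eta$, and takes the yes-edge if it fires. The third fires exactly when the second does not, and takes the no-edge.

All thresholds and spreads here are at most $R$ in absolute value. The number of blocks is at most $P-1+3nP\le4nP$. ∎

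### D. Duration of a Round

**Lemma 8.** *A fast round lasts at most $B+\Lambda$. A slow round lasts at least $P(B-\Lambda)$.*

*Proof.* Recall that $\delta$ divides $E$ and $D$, and that $y$ has spread at most $U$. By Lemma 7 and (1), we can choose the origin of time so that the following holds. Each retry of $\mathcal T_i$ in the payload loop has nominal endpoints in $\sigma_i+\delta\mathbb Z$. Its Read and CAS, and the pulses that follow a success, are late by an amount in $[0,1.1U]$.

**Slow rounds.** Let $\mathcal T_j$ pass the payload loop at nominal time $t$. The nominal endpoints of the retries of any other thread are at distance at least $10U$ from $t+\delta\mathbb Z$. Each such retry therefore contains an interval
$$[\,t+g\delta-5U,\ t+g\delta+5U\,],\qquad g\in\mathbb Z,$$
and ends before $t+(g+1)\delta$. If $g<0$, the retry ends before $t$. If $0\le g<2N$, the interval contains a pulse of $\mathcal T_j$, so the retry fails.

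Consecutive successes of the payload loop are thus at least $2N\delta=B$ apart. The last thread needs at least $B-2\delta$ more units to finish, which gives the bound.

**Fast rounds.** Each retry nominally occupies a *slot* $[g\delta,(g+1)\delta]$. A thread that succeeds in slot $g$ places its pulses in slots $g+1,g+3,\dots,g+2N-1$, at least $1.9U$ away from their endpoints. These pulses make every retry of those slots fail, and they affect no other slot.

Let $g_0$ be the slot of the first success of the loop. Up to slot $g_0+2N$, all successes of the loop occur in slots of the parity of $g_0$, and no payload pulse falls in such a slot.

Let $t^*$ be the last arrival at the payload, and $g^*$ the first slot that starts after $t^*$. All later successes of the round belong to the payload, so $g_0\le g^*$. The arrivals are within $PD$ of one another, so $g^*+2P\le g_0+2N$.

From slot $g^*$ to slot $g^*+2P$, a waiting thread therefore succeeds in every slot of the parity of $g_0$, as long as one remains. All threads pass the loop by $t^*+(2P+3)\delta\le t^*+D$, and the round ends by $t^*+D+B$.

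Finally, the first success of the spacer loop occurs within $6PG+M+2\le2D$ of the start of the round. The spacer is empty at most $(P+1)D$ later. The blocks take at most $20nP^2D$, by Lemma 6 and (1). The total is at most $(P+4)D+20nP^2D+B\le\Lambda+B$. ∎

*Proof of Theorem 4.* By construction, $|L-B|\le\Lambda$. Since $B=4P\Lambda/\varepsilon$,
$$\frac{PL}{B+\Lambda}\ge P-\varepsilon,\qquad \frac{L}{B-\Lambda}\le1+\varepsilon .$$
With Lemma 8, this gives statement 1.

In Lemmas 5 and 7, the terms $iD$, $i^2E$, $\sigma_i$ and $n\delta$ are multiples of $M$. So are the sizes of the payload, gate and spacer loops, whose failures therefore leave the lags unchanged modulo $M$. What remains between two consecutive inputs is the effect of the run, a common constant, and the drift of at most two rounds. This gives statement 2. ∎

## VI. Hardness of Throughput Prediction

The scaling problem can be solved in polynomial space. The exact execution with zero initialization times has integer event times, and its state has polynomially many bits. Its eventual cycle and its throughput can be found by simulation, and the throughput decides between the promised cases. It remains to prove hardness.

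### A. A Counter Machine That Always Halts

A *rotating machine* has a finite set $Q$ of states and works on a word of $m$ letters from $\{0,\dots,b-1\}$. Each step removes the first letter, appends a letter and changes the state. Such a machine simulates a linear-space Turing machine by rotating its tape past a constant-size buffer. We can therefore fix one for which it is PSPACE-hard to decide whether a given word is accepted, under the promise that the machine halts on it.

Put $K=b^m$. A halting computation takes at most $|Q|K$ steps. Since we do not control the initial offsets of the threads, we need a machine that also halts from meaningless configurations.

**Lemma 9.** *Let $X^*=(|Q|+1)K^2$ and $\Theta=4|Q|(X^*+1)^2+1$. From the word, one can construct in polynomial time a machine with $4|Q|$ states and two integer counters $X,Y$, together with a value $X_0\in[0,X^*]$, such that:*

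1. *Each step makes a bounded number of comparisons of a counter with a constant, and adds constants of absolute value at most $X^*$.*
2. *The machine halts within $\Theta$ steps from every configuration. It halts at once if a counter is outside $[0,X^*]$.*
3. *From its initial state with $(X,Y)=(X_0,0)$, it accepts if and only if the word is accepted.*

*Proof.* Encode the word as an integer $t<K$ in base $b$, with its first letter as the lowest digit. Put $X_0=|Q|K^2+t$. The initial state is $(q_0,1)$, where $q_0$ is initial in $Q$. Each step rejects if a counter is out of range, and otherwise acts as follows.

- State $(q,1)$: if $X<K$, reject. Otherwise subtract $K$ from $X$ and go to $(q,2)$.
- State $(q,2)$: if $X\ge K$, move $K$ from $X$ to $Y$. Otherwise go to $(q,3)$.
- State $(q,3)$: if $X\ge b$, subtract $b$ from $X$ and add 1 to $Y$. Otherwise $X$ is a letter $d$. Let $(q',d')$ be the transition of the rotating machine on $(q,d)$. If $q'$ is final, halt with its verdict. If not, subtract $d$ from $X$, add $d'K/b$ to $Y$, and go to $(q',4)$.
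- State $(q,4)$: if $Y\ge1$, move 1 from $Y$ to $X$. Otherwise go to $(q,1)$.

From any configuration, the machine halts or reaches a state $(q,1)$ with $Y=0$. Write $X=\nu K+t$ there, with $0\le t<K$. One turn through the four states performs a step of the rotating machine on $t$ and decreases $\nu$ by one.

So the machine always halts. It cannot repeat a configuration, hence it halts within $\Theta$ steps. From $X_0$, the counters stay in range, and $\nu=|Q|K$ leaves enough turns to finish the computation. ∎

### B. A Fixed Number of Threads

*Proof of Theorem 1.* We describe a rule whose size $n$ depends only on $P$ and on the fixed rotating machine. Theorem 4 then supplies $\eta$ and a constant bound on the number of loops. Only the numbers in the rule depend on $\eta$ and on the word.

**Encoding.** A *mode* consists of a state of the counter machine or the symbol *clean*, together with a label, fast or slow. Number the modes $0,\dots,J-1$, and put
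$$\lambda=600\eta\Theta,\qquad Z=1000\lambda X^*,\qquad M=4PJZ .$$
A vector $x$ *displays* the mode $g$ with *residues* $u_1,\dots,u_{P-1}$ if, for some ordering $\pi$ of the threads,
$$x_{\pi(k)}-x_{\pi(0)}\equiv(kJ+g)Z+u_k\pmod M,\qquad |u_k|\le Z/3\qquad(1\le k<P).$$
The points are then distinct and lie in an arc shorter than $M/2$. So $\pi$, $g$ and the residues are unique.

By Theorem 4, a residue changes by at most $2\eta$ between an output and the next input. We store $X$ in $u_1/\lambda$ and $Y$ in $u_2/\lambda$. This is where a third thread is needed.

**The rule.** To *restart* with a given label, locate each $x_k-x_0$ within $Z/100$, by testing it against the multiples of $Z/200$. Then add a vector so that the output displays *clean* with that label and with $|u_k|\le Z/100$. The input has spread at most $2P^2M$, so this takes a bounded number of nodes.

Each run first *decodes* its input. It tries all of the boundedly many choices of $\pi$, $g$ and the multiples of $M$, and tests $|u_k|<Z/4$ for every $k$. A choice that passes is really displayed, with $|u_k|\le Z/4+\eta$. A displayed mode with all $|u_k|\le Z/5$ always passes.

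After decoding, comparing a residue with a constant is a test of the rule. Changing the mode or adding a constant to a residue is the addition of a vector. The run continues as follows.

- If decoding fails, restart with the label slow.
- In a clean mode, test $|u_k|<30\eta$ for every $k$. If all tests pass, add $\lambda X_0$ to $u_1$ and enter the initial state of the counter machine. Otherwise, for each $k$, add $-10\eta$ to $u_k$ if the test $u_k>0$ passes, and $+10\eta$ if it does not.
- In any other mode, perform one step of the counter machine, scaling additions by $\lambda$. Answer "$X\ge c$" with the two tests $u_1>\lambda(c-\frac13)$ and $u_1>\lambda(c-\frac23)$, and likewise for $Y$. If two such tests disagree, restart with the label slow. If the machine halts, restart with the label fast on acceptance and slow on rejection.

Only a restart changes the label. Each sink carries the label of the mode displayed by the output.

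**Cleaning terminates.** In a clean round that does not exit, a residue with $|u_k|\ge10\eta$ loses at least $8\eta$ in absolute value by the next input. A smaller residue is at most $13\eta$ in absolute value at the next input. Unless decoding fails, the clean mode is therefore left after finitely many rounds. At that point $|u_k|\le31\eta$, before $\lambda X_0$ is added.

**Every execution restarts.** Suppose that no restart occurs. Then every input is decoded, and every output has residues of absolute value at most $Z/4+\eta$. For updated counters, this follows from the range check in Lemma 9. By uniqueness, each round decodes the mode written by the previous one. After the cleaning, if any, the rule performs steps of the counter machine forever.

Consider $\Theta$ consecutive such rounds, and let $\theta=u_1/\lambda$ in the first one. For some $\rho\in\{\frac13,\frac23\}$, the number $\theta+\rho$ is at distance at least $\frac16$ from the integers. The accumulated drift and the tolerance of a test total at most $2\eta\Theta+\eta<\lambda/6$.

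So the tests $u_1>\lambda(c-\rho)$ answer exactly for an integer counter that starts at $\lfloor\theta+\rho\rfloor$. The companion tests agree with them, since there is no restart. The same holds for $Y$. We have thus simulated $\Theta$ genuine steps without halting, which contradicts Lemma 9.

**After a restart, the computation is correct.** The residues are small enough to be decoded throughout the cleaning. During the next at most $\Theta$ steps, $u_1$, $u_2$ and the other residues stay within $31\eta+2\eta\Theta$ of $\lambda X$, $\lambda Y$ and $0$, respectively. This error is below $\lambda/3-\eta$, so every decoding succeeds and both tests of every comparison are correct. The next restart therefore installs the correct label, and so does every later one.

Hence all but finitely many rounds are fast if the word is accepted, and all but finitely many are slow otherwise. A round contains $P$ passes, so Theorem 4 gives the two promised cases. All numbers have $O(m)$ bits, and the reduction runs in polynomial time. ∎

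### C. Many Threads and Small Sizes

*Proof of Theorem 2.* We now store one symbol per thread. A *record* consists of a state of the rotating machine, a label, a word of $m$ letters, and a binary step counter whose maximum exceeds $|Q|K$. Write it as a list $g_1,\dots,g_{P-1}$ over $\{0,\dots,J-1\}$, where $J$ is constant and $P=O(m)$.

A record is updated by the first case that applies:

- If it is malformed or its counter is full, replace it with the initial record, labelled slow.
- If its state is final, replace it with the initial record, labelled fast on acceptance and slow on rejection.
- Otherwise, perform one step and increment the counter.

From any record, the label is eventually correct forever.

Put $Z=1000\eta$ and $M=4PJZ$. The record is displayed by offsets close to $(kJ+g_k)Z$, modulo $M$, from one origin thread. As before, this representation is unique.

The rule first locates each $x_k-x_0$ within $Z/100$. It then moves $x_k$ so that this difference is within $Z/100$ of the multiple of $Z$ nearest to the estimate. All pairwise differences are now within $Z/50$ of multiples of $Z$, so tests at odd multiples of $Z/2$ are exact. The rest of the rule only adds multiples of $Z$. In the next round the errors are at most $Z/50+2\eta$, so rounding recovers the same multiples modulo $M$.

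The rule can therefore read and modify integer offsets exactly. They persist modulo $4PJ$, up to a renumbering of the threads.

Next, the rule tries each thread as the origin. It checks that, for every $k$ with $1\le k<P$, some thread has its integer offset in $[kJ,(k+1)J)$ modulo $4PJ$. If no origin works, it writes the initial record, labelled slow. Otherwise it updates the record in place, one symbol at a time, finding each symbol by a scan of the threads. The sink carries the label of the new record.

This procedure takes polynomial time and uses $O(\log P)$ bits besides the offsets. Taking one node for each pair of a time step and a memory content turns it into a rule of polynomial size, independent of $Z$. Thus $\eta$, $M$ and $L$ are polynomial in $m$, and Theorem 4 completes the reduction. ∎

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. For every $P\ge3$, there is a program with $L$ polynomial in $P$ in which every perturbed execution eventually alternates between $2^{P-2}$ rounds of speedup at least $P-\varepsilon$ and $2^{P-2}$ rounds of speedup at most $1+\varepsilon$.*

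*Proof.* In the previous construction, let the record be a counter of $P-1$ bits, incremented modulo $2^{P-1}$. Use its highest bit as the label. ∎

For these programs, a benchmark of polynomial length can miss one of the two regimes entirely, even after any warm-up.

## VII. Conclusion

We have classified throughput prediction for sequences of fixed-size retry loops on one access point. Two threads without stalls admit an exact polynomial-time analysis. With three or more threads and binary sizes, telling almost perfect scaling from almost none is PSPACE-complete, for all initialization times and under stalls of at most one time unit. Unless PTIME = PSPACE, the reduction of [ART15] to a single loop therefore has no efficiently computable counterpart for loops that share a variable.

The hard programs are artificial. They have very many loops, of widely different sizes, and most of their sections are long compared with the stalls. Our results do not cover noise proportional to the size of a section, or unbounded delays. They show that an efficient and accurate model needs some further assumption of this kind, or a restriction on the programs. Whether exact prediction remains hard when all retries have the same size is open.

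## References

[AAK19] V. Aksenov, D. Alistarh, P. Kuznetsov. Performance prediction for coarse-grained locking. arXiv:1904.11323, 2019.

[ACS16] D. Alistarh, K. Censor-Hillel, N. Shavit. Are lock-free concurrent algorithms practically wait-free? *J. ACM* 63, 2016.

[AHT06] I. Agol, J. Hass, W. Thurston. The computational complexity of knot genus and spanning area. *Trans. Amer. Math. Soc.* 358, 2006. arXiv:math/0205057.

[AHV93] R. Alur, T. Henzinger, M. Vardi. Parametric real-time reasoning. *STOC*, 1993.

[ART15] A. Atalar, P. Renaud-Goud, P. Tsigas. Analyzing the performance of lock-free data structures: a conflict-based model. *DISC*, 2015. arXiv:1508.03566.

[ART16] A. Atalar, P. Renaud-Goud, P. Tsigas. How lock-free data structures perform in dynamic environments: models and analyses. *OPODIS*, 2016. arXiv:1611.05793.

[BBF+26] M. Bender, G. Blelloch, M. Farach-Colton, Y. Hu, R. Johnson, R. Oshman, R. Zhou. Fast concurrent primitives despite contention. arXiv:2604.14530, 2026.

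[CY92] C. Courcoubetis, M. Yannakakis. Minimum and maximum delay problems in real-time systems. *Formal Methods in System Design* 1, 1992.

[Dij74] E. W. Dijkstra. Self-stabilizing systems in spite of distributed control. *Commun. ACM* 17, 1974.

[Epp21] D. Eppstein. The complexity of iterated reversible computation. arXiv:2112.11607, 2021.

[FJ15] J. Fearnley, M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation* 243, 2015.

[GK09] D. Gamarnik, D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Ann. Appl. Probab.* 19, 2009.

[Min67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
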